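\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Recovering piecewise analytic functions from\\ sparse nonuniform Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

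\begin{document}
\maketitle

\begin{abstract}
We show that no density condition is needed to recover a piecewise analytic function with unknown jumps from nonuniform samples of its Fourier transform. The functions considered have a bounded number of pieces, each holomorphic and bounded by one in a complex neighbourhood of fixed size. The samples lie in short windows around separated frequencies $|\nu_1|\le\dots\le|\nu_N|$, with either one random point or a fixed bunch of points in each window. At noise level $\eps$, the best possible worst-case $\mathrm L^2$ error is $\exp(-\Theta(n))$, where $n\le N$ is the largest index with $(2+|\nu_n|/n)^{-n}\ge\eps$. The windows must not be exponentially short in $n$, and for random points we also require $|\nu_n|\le\E^{cn^2}$. Thus exact data give exponential convergence in the number of samples, and with noisy data, undersampling by a factor $\delta$ divides the number of correct digits only by a factor of order $\log\delta$. We extend the result to radial sampling in higher dimensions, for functions whose unknown edges are analytic and strongly convex.
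\end{abstract}

\section{Introduction}

Fourier data are often much sparser than classical sampling theory demands. Magnetic resonance scans are accelerated by thinning out the high frequencies, radar records only a band away from the origin, and electron tomography misses whole cones of directions. The objects to be recovered typically have edges whose positions are not known.

Adcock, Gataric and Hansen \cite{AGH} showed how to reconstruct a piecewise smooth function on $[0,1]$ to high order from nonuniform Fourier samples, using nonuniform generalized sampling (NUGS) \cite{NUGS}. In their theory the attainable accuracy depends on the samples through one number, the bandwidth. It rests on two hypotheses: the jumps are known, and the largest gap $\delta$ between samples is below the Nyquist value $1$. As they point out, stable reconstruction cannot be expected in general when $\delta>1$. Indeed, sufficiently sparse samples fail to determine even a $\mathrm C^\infty$ function. This leaves open what sparse data say about piecewise \emph{analytic} functions, the class on which high-order methods perform best.

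We answer this question, up to constant factors in the exponent, without either hypothesis. The accuracy again depends on the samples through one number $n$, which counts the samples that are useful at the given noise level. The frequencies may have arbitrarily large gaps, may have zero density, and may all lie far from the origin. The jumps may be arbitrarily small and arbitrarily close together. Exact aliasing must be excluded, and we do this by jittering or bunching the samples, subject to conditions (B) and (J) below. The optimal order is attained by a constrained least-squares fit with free nodes. We then apply the result to radial sampling of multivariate functions with strongly convex analytic edges, where the directions may be confined to a narrow cone.

\section{Recovery from sparse nonuniform samples}

We write $\|\cdot\|$ for the $\mathrm L^2$ norm and $\hat f(\omega)=\int f(x)\E^{-2\pi\I\omega x}\D x$. Functions are complex-valued and are extended by zero. Neighbourhoods are complex neighbourhoods. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the statement at hand.

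\begin{definition}
Let $k\ge0$ and $0<r\le1$. A function $f$ on $[0,1]$ belongs to $\cA(k,r)$ if there are nodes $0=w_0\le w_1\le\dots\le w_{k+1}=1$ such that, on each $(w_j,w_{j+1})$, it agrees with a function that is holomorphic and bounded by $1$ in the $r$-neighbourhood of $[w_j,w_{j+1}]$.
\end{definition}

For a finite set $\Omega$ of frequencies and a noise level $\eps\ge0$, the optimal error is
\begin{equation}\label{minimax}
\cE(\Omega,\eps)=\inf_\Phi\,\sup\Big\{\|f-\Phi(y)\|:\ f\in\cA(k,r),\ \max_{\omega\in\Omega}|y_\omega-\hat f(\omega)|\le\eps\Big\},
\end{equation}
where the infimum is over all maps $\Phi:\bbC^\Omega\to\mathrm L^2$.

We call a set of real numbers \emph{separated} if its mutual distances are at least $1$.

\begin{definition}
Let $\nu_1,\dots,\nu_N$ be separated \emph{centres} with $|\nu_1|\le\dots\le|\nu_N|$, let $0<h\le1$, and define the \emph{windows} $J_i=[\nu_i-h/2,\nu_i+h/2]$. The set $\Omega$ is \emph{jittered} if it consists of one point $\omega_i$ from each $J_i$, drawn uniformly and independently. It is \emph{$m$-bunched}, where $m\ge2$, if it consists of $m$ equally spaced points from each $J_i$, including the endpoints. We write $\Omega_n$ for the samples taken from the first $n$ windows.
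\end{definition}

The quantity that replaces the bandwidth is
\begin{equation}\label{neps}
n(\eps)=\#\{1\le n\le N:\ \eps_n\ge\eps\},\qquad \eps_n=\Big(2+\frac{|\nu_n|}{n}\Big)^{-n}.
\end{equation}
The sequence $\eps_n$ is decreasing, $\eps_n\le2^{-n}$, and $n(0)=N$. Our upper bounds require one of the following two conditions, in which $h_0\in(0,1)$ is a constant depending only on $m$, given by Lemma~\ref{l:windows}.
\begin{itemize}
\item[(B)] $\Omega$ is $m$-bunched and $\E^{-cn}\le h\le h_0$.
\item[(J)] $\Omega$ is jittered, $\E^{-cn}\le h\le1$ and $|\nu_n|\le\E^{cn^2}$.
\end{itemize}

For the reconstruction, let $\mathrm T_M$ be the set of piecewise polynomials of degree at most $M$ with $k$ free nodes, each piece being bounded by $2$ in the $r/2$-neighbourhood of its interval. With $n=n(\eps)$, take
\begin{equation}\label{ls}
f_M\in\underset{g\in\mathrm T_M}{\operatorname{argmin}}\sum_{\omega\in\Omega_n}|y_\omega-\hat g(\omega)|^2 .
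\end{equation}
A minimizer exists by compactness.

\begin{theorem}\label{t:main}
Let $m=2k+2$. There are $c,C>0$, depending only on $k$ and $r$, such that the following hold for every $\eps\ge0$, with $n=n(\eps)$.
\begin{itemize}
\item[(i)] Every jittered or $m$-bunched set satisfies $\cE(\Omega,\eps)\ge\E^{-C(n+1)}$.
\item[(ii)] Let $n\ge1$. Under {\rm(B)}, and with probability at least $1-\E^{-cn^2}$ under {\rm(J)},
\[
\cE(\Omega,\eps)\le C\E^{-cn}.
\]
Moreover, in that case $\|f-f_M\|\le C\E^{-cn}$ for all $f$ and $y$ as in \eqref{minimax} and all $M\ge C\log(1/\eps_n)$.
\end{itemize}
\end{theorem}

The constants do not depend on the centres, and under (J) a single draw of $\Omega$ serves all $f$ at once. The error is also small pointwise. Since the pieces have bounded derivatives, $|f-f_M|\le C\|f-f_M\|^{1/2}$ on every open interval of length at least $\|f-f_M\|$ that contains no node of either function.

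The stability asserted by Theorem~\ref{t:main} is conditional on the bound in the definition of $\cA(k,r)$, and is of H\"older type or weaker. It therefore does not conflict with the root-exponential barrier for methods with bounded condition number \cite{AHS}. The constant $c$ given by the proof is small and deteriorates quickly with $k$. Problem \eqref{ls} is nonconvex in the nodes, and we make no claim about the cost of solving it.

\begin{remark}
The results of \cite{AGH,NUGS} were extended to all dimensions and to gaps up to the critical value in \cite{AGR}. Below the Nyquist rate, \cite{JNR} proves instability for functions of bounded variation sampled on spirals. Spectral reprojection from non-harmonic data is treated in \cite{GH}. For unknown jumps, Batenkov \cite{Bat}, building on Eckhoff \cite{Eck}, obtained the optimal algebraic rate. His theorem uses a full block of Fourier coefficients, separated jumps and a lower bound on their heights. A bivariate version is given in \cite{LYB}. Recovery from few samples is known for models with finitely many parameters, such as splines \cite{PW}, shifts of known signals \cite{BSY}, and piecewise constant images with bandlimited edges \cite{OBJ}. Of these, \cite{BSY} is closest in spirit to the present work, since it handles nonuniform samples through the Tur\'an--Nazarov inequality. The class $\cA(k,r)$ is infinite-dimensional, so we need estimates that are uniform in the order of the expansion.
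\end{remark}

\begin{remark}
Several tools in the proof are borrowed. The expansion in Lemma~\ref{l:watson} is Watson's lemma, and is the basis of Eckhoff's method. Wronskians were used to count zeros of exponential polynomials by Voorhoeve and van der Poorten \cite{VP}. Removing one exponential at a time, and using a weak-type bound for logarithmic derivatives, are both features of Nazarov's proof of the Tur\'an lemma \cite{Naz}. The factorization in Lemma~\ref{l:windows} goes back to Frobenius and P\'olya \cite{Pol}. Lemma~\ref{l:compress} is a sample compression argument in the sense of Littlestone and Warmuth; see \cite{FW}.
\end{remark}

\section{A sufficient condition for smallness of the Fourier transform}

To prove Theorem~\ref{t:main}(ii), we show that the transform of a difference of two admissible functions cannot be small on $\Omega_n$ unless it is small everywhere. Only the following properties of the transform are used.

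\begin{definition}
Let $m\ge2$ and $B\ge1$ be integers and let $\alpha\ge0$. The class $\cF(m,\alpha,B)$ consists of the entire functions $F$ with $|F(z)|\le B\E^{2\pi|\Im z|}$ for which both $F(z)$ and $F(-z)$ have an expansion of the following kind. There are $\lambda_1,\dots,\lambda_m\in[-2\pi,2\pi]$ and coefficients $|a_{j,l}|\le(Bl)^l$ such that
\begin{equation}\label{expansion}
|x^\alpha F(x)-S_p(x)|\le\Big(\frac{Bp}{x}\Big)^p,\qquad
S_p(z)=\sum_{j=1}^m\E^{\I\lambda_jz}\sum_{l=1}^{p-1}a_{j,l}z^{-l},
\end{equation}
for all $x\ge1$ and all integers $p\ge1$.
\end{definition}

Taking $p=1$ gives
\begin{equation}\label{decay}
|F(x)|\le B|x|^{-1-\alpha},\qquad |x|\ge1 .
\end{equation}
The case $\alpha>0$ is needed only in Section~\ref{s:radial}.

\begin{lemma}\label{l:watson}
Let $f$ be a sum of at most $m$ functions $g(s)((s-a)(b-s))^\alpha\mathbf 1_{[a,b]}(s)$, where the intervals $[a,b]\subseteq[-1,1]$ have at most $m$ distinct endpoints in all. Suppose that each $g$ is holomorphic and bounded by $1/r$ in the $r$-neighbourhood of its interval, and that $b-a\ge r$ if $\alpha>0$. Then $\hat f\in\cF(m,\alpha,B)$, with $B$ depending only on $m,\alpha,r$.
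\end{lemma}

\begin{proof}
The growth bound is clear, and by reflection it suffices to treat $x\ge1$. For each summand, deform the path of integration to $a\to a-\I r/4\to b-\I r/4\to b$. The horizontal part is $O(\E^{-\pi rx/2})$, and $x^\alpha\E^{-\pi rx/2}\le(Cp/x)^p$ for all $p$. The part starting at $a$ equals
\[
\E^{-2\pi\I ax}\int_0^{r/4}y^\alpha H(y)\E^{-2\pi xy}\D y ,
\]
where $H(y)=\sum_lH_ly^l$ is holomorphic and bounded by $C$ for $|y|<r$. Hence $|H_l|\le Cr^{-l}$, and
\[
\Big|H(y)\mathbf 1_{[0,r/4]}(y)-\sum_{l\le p-2}H_ly^l\Big|\le C(4y/r)^{p-1},\qquad y>0 .
\]
Integrating against $y^\alpha\E^{-2\pi xy}$ over $(0,\infty)$ gives the terms $H_l\Gamma(l+1+\alpha)(2\pi x)^{-l-1-\alpha}$, with a remainder at most $C(4/r)^p\Gamma(p+\alpha)(2\pi x)^{-p-\alpha}$. The endpoint $b$ is treated in the same way. Collecting terms with the same endpoint gives \eqref{expansion}.
\end{proof}

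For $\Lambda\ge1$ and an integer $\rho\ge1$, let $\cS(m,\Lambda,\rho)$ be the set of sums of $m$ terms $\E^{\I\lambda z}A(z)$ of the following form: $\lambda\in[-\Lambda,\Lambda]$, and $A$ is a polynomial in $1/z$ of degree at most $\Lambda\rho$, without constant term, such that $|A(z)|\le1$ for $|z|\ge\rho$. Since $|a_{j,l}|(2Bp)^{-l}\le2^{-l}$ for $l<p$, we have
\[
S_p\in\cS(m,7,2Bp).
\]

We shall use the two-constants theorem \cite{Ran} in the following form. Let $G$ be holomorphic and bounded by $M\ge1$ on the disc $|z-z_0|\le4\ell$, and let $|G|\le\eta\le1$ on its horizontal diameter. Then
\begin{equation}\label{tc}
|G(z)|\le M\eta^{1/2},\qquad|z-z_0|\le\ell .
\end{equation}
Indeed, at such points the harmonic measure of the diameter in the half-disc is at least $1-\frac4\pi\arctan\frac14>\frac12$.

The next lemma bounds an amplitude $A$ from below on all frequency scales, given its size at one point. The bound does not involve the degree of $A$.

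\begin{lemma}\label{l:minmod}
Let $A$ be a polynomial in $1/z$ with $|A(z)|\le1$ for $|z|\ge\rho$. Let $x_0\ge R\ge32\rho$, and put
\[
\sigma=\rho/R,\qquad\mu(x)=\sigma\min\{1,x_0/x\}.
\]
If $|A(x_0)|\ge\sigma^\ell$, where $\ell>0$, then there are at most $2\ell$ points $z_i\in\bbC$, not necessarily distinct, such that
\[
|A(z)|\ge\mu(|z|)^{9\ell}\prod_i\min\{1,|z-z_i|/\rho\},\qquad|z|\ge R/2 .
\]
\end{lemma}

\begin{proof}
Put $t=\rho/z$, $t_0=\rho/x_0$ and $a(t)=A(z)$, so that $t_0\le\sigma$ and $|t|\le2\sigma$. Let $t_i$ be the zeros of $a$ of modulus less than $4\sigma$. Write $a=g\prod_ib_i$, where $b_i(t)=(t-t_i)/(1-\bar t_it)$. Then $|g|\le1$ in the unit disc, so both $|g(t_0)|$ and $\prod_i|b_i(t_0)|$ are at least $\sigma^\ell$. Since
\[
|b_i(t_0)|\le t_0+|t_i|\le5\sigma\le\sigma^{1/2},
\]
there are at most $2\ell$ zeros $t_i$. Harnack's inequality for $-\log|g|$ in the disc of radius $4\sigma$ gives $|g(t)|\ge|g(t_0)|^5\ge\sigma^{5\ell}$.

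Let $z_i=\rho/t_i$, $d_i=\min\{1,|z-z_i|/\rho\}$ and $s_i=\max\{|t|,|t_i|\}$. If $t_i=0$, we set $d_i=1$ and omit $z_i$. If $\min\{|t|,|t_i|\}\le s_i/2$, then $|t-t_i|\ge s_i/2$. Otherwise $|t-t_i|=|t||t_i||z-z_i|/\rho\ge s_i^2d_i/2$. In both cases $|b_i(t)|\ge s_i^2d_i/4$.

Finally, let $\chi=\min\{1,|t|/t_0\}$. Then $|b_i(t_0)|\le t_0+|t_i|\le2s_i/\chi$, and so $|b_i(t)|\ge\chi^2|b_i(t_0)|^2d_i/16$. Multiplying these bounds gives
\[
|a(t)|\ge\sigma^{5\ell}\,16^{-2\ell}\chi^{4\ell}\sigma^{2\ell}\prod_id_i\ge(\sigma\chi)^{9\ell}\prod_id_i ,
\]
and $\sigma\chi=\mu(|z|)$.
\end{proof}

We now come to the central step. The points of $X$ below may be arbitrarily far apart, and the exponents $\lambda$ may be arbitrarily close.

\begin{proposition}\label{p:prop}
For $m\ge1$, $\Lambda\ge1$ and $0<\beta\le1$ there are $c>0$ and $\rho_0$ with the following property. Let $\rho\ge\rho_0$, let $S\in\cS(m,\Lambda,\rho)$, and let $X\subset[(32+m)\rho,\infty)$ be a separated set of $m\rho$ points. If
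\begin{equation}\label{jets}
|S^{(l)}(x)|\le(\rho/x)^{\beta\rho},\qquad x\in X,\quad0\le l<m,
\end{equation}
then
\begin{equation}\label{propagated}
|S(x)|\le\Big(\frac{\rho}{\min\{x,\min X\}}\Big)^{c\rho},\qquad x\ge(32+m)\rho .
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $m$, for all $\Lambda$ and $\beta$ at once. Put $\ell=2c\rho$. We take $c$ small and then $\rho_0$ large; in particular, $1\le\ell\le\rho/8$.

Suppose that \eqref{propagated} fails at $x_0$. Put $R=\min\{x_0,\min X\}$, and define $\sigma$ and $\mu$ as in Lemma~\ref{l:minmod}, so that $\mu\le\sigma\le1/32$. Then $|S(x_0)|>\sigma^{\ell/2}$. Hence one term $u(z)=\E^{\I\lambda z}A(z)$ of $S$ satisfies $|A(x_0)|\ge\sigma^{\ell/2}/m\ge\sigma^\ell$. Schwarz's lemma gives $|A(x_0)|\le\rho/x_0$, so $x_0\le\rho\sigma^{-\ell}$. We shall show that $S/u$ is almost constant along a path that starts in $X$ and passes close to $x_0$.

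\smallskip
\emph{Step 1: removing one term.} Let $X'$ consist of the lowest $\rho$ points of $X$, and let $X''=X\setminus X'$. Define
\[
G=\frac{uS'-u'S}{4\Lambda}.
\]
The term $u$ of $S$ cancels. Any other term $\E^{\I\lambda_jz}A_j$ contributes
\[
\frac1{4\Lambda}\,\E^{\I(\lambda+\lambda_j)z}\big(\I(\lambda_j-\lambda)AA_j+AA_j'-A'A_j\big).
\]
Bernstein's inequality in the variable $\rho/z$ gives $|A'|,|A_j'|\le\Lambda$ for $|z|\ge\rho$. Therefore $G\in\cS(m-1,3\Lambda,\rho)$.

By Cauchy's estimates, the derivatives of $u$ of order at most $m$ are bounded by a constant on $X$. So \eqref{jets} gives $|G^{(l)}(x)|\le(\rho/x)^{\beta\rho/2}$ for $x\in X''$ and $l<m-1$. By induction there is $c'>0$, independent of $c$, such that
\begin{equation}\label{Greal}
|G(x)|\le\tau(x)^{c'\rho}\quad\text{for }x\ge(31+m)\rho,\qquad\tau(x)=\frac{\rho}{\min\{x,\min X''\}} .
\end{equation}
If $m=1$, then $G=0$ and \eqref{Greal} holds with $c'=1$ and $\min\emptyset=\infty$. Thus the argument also covers the base case.

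Let $I=[R-4\ell,\ \max\{x_0+4\ell,\max X'\}]$. We claim that
\begin{equation}\label{mufacts}
\rho/x\le\mu(x)\ \ (x\ge R),\qquad\tau(x)\le2\mu(x)\ \ (x\in I),\qquad\mu(x)^\ell\le\rho/x\ \ (x>0).
\end{equation}
The first inequality holds because $x_0\ge R$. For the second, if $x\le x_0+4\ell$ then $\tau(x)\le\rho/(R-4\ell)$ and $\mu(x)\ge\sigma x_0/(x_0+4\ell)$, which suffices. If instead $x_0\le x\le\max X'$, then $\tau(x)=\rho/x\le\mu(x)$. For the third, $\mu(x)^\ell\le\sigma^{\ell-1}\cdot\sigma x_0/x\le\rho/x$.

For $x\in I$, apply \eqref{tc} to $G$ on the disc of radius $4\ell$ about $x$. The diameter lies in the range of \eqref{Greal}, and on it $\tau\le2\tau(x)\le4\mu(x)\le\mu(x)^{1/2}$. This gives
\begin{equation}\label{Gstrip}
|G(x+\I y)|\le m\E^{12\Lambda\ell}\mu(x)^{c'\rho/4},\qquad x\in I,\quad|y|\le\ell .
\end{equation}

\smallskip
\emph{Step 2: a path on which $u$ is not too small.} Let $z_i$ be the points given by Lemma~\ref{l:minmod}. For any real $a$, the mean of $\log^+(\rho/|y-a|)$ over $y\in[-\ell,\ell]$ is at most $\log(\E\rho/\ell)$. Hence some $y_0\in[-\ell,\ell]$ satisfies
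\[
\sum_i\log^+\frac{\rho}{|y_0-\Im z_i|}\le2\ell\log(\E\rho/\ell).
\]
Next, discard the points of $X'$ at distance less than $1$ from some $\Re z_i$. There are at most $4\ell\le\rho/2$ of them. For each $i$, the sum of $\log^+(\rho/|x-\Re z_i|)$ over the remaining points is at most $2\sum_{j=1}^\rho\log(\rho/j)\le2\rho$. Hence some $x_1\in X'$ satisfies
\[
\sum_i\log^+\frac{\rho}{|x_1-\Re z_i|}\le8\ell .
\]
Let $\Gamma$ be the union of the segments $[x_1,x_1+\I y_0]$ and $I+\I y_0$. For $z\in\Gamma$ and $x=\Re z$, Lemma~\ref{l:minmod} gives
\[
|u(z)|\ge\E^{-\Lambda\ell}\,(\mu(x)/2)^{9\ell}\,\E^{-8\ell}\Big(\frac{\ell}{\E\rho}\Big)^{2\ell}.
\]
Put $\beta'=\min\{\beta,c'\}/20$. Since $\ell=2c\rho$, $\mu\le1/32$ and $c\log(1/c)\to0$ as $c\to0$, we may choose $c$ so that
\begin{equation}\label{ularge}
|u(z)|\ge\mu(x)^{\beta'\rho},\qquad z\in\Gamma .
\end{equation}

\smallskip
\emph{Step 3: integration.} By \eqref{Gstrip}, \eqref{ularge} and the last inequality in \eqref{mufacts}, on $\Gamma$ we have
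\[
\Big|\Big(\frac Su\Big)'\Big|=\frac{4\Lambda|G|}{|u|^2}
\le4\Lambda m\E^{12\Lambda\ell}\mu(x)^{3\beta'\rho-2\ell}\,\frac{\rho^2}{x^2}
\le\sigma^{\beta'\rho}\frac{\rho}{x^2},
\]
provided $c$ is small and $\rho$ is large. The integral of $\rho/x^2$ along $\Gamma$ is at most $1$. At the starting point, \eqref{jets}, \eqref{mufacts} and \eqref{ularge} give
\[
|S(x_1)/u(x_1)|\le\mu(x_1)^{(\beta-\beta')\rho}\le\sigma^{\beta'\rho}.
\]
Since $|u|\le\E^{\Lambda\ell}$ on $\Gamma$, it follows that $|S|\le2\E^{\Lambda\ell}\sigma^{\beta'\rho}$ on $I+\I y_0$. Now apply \eqref{tc} to $S$ on the disc of radius $4\ell$ about $x_0+\I y_0$. We obtain
\[
|S(x_0)|\le m\E^{5\Lambda\ell}\big(2\E^{\Lambda\ell}\sigma^{\beta'\rho}\big)^{1/2}\le\sigma^{\ell/2},
\]
again for small $c$ and large $\rho$. This contradicts the choice of $x_0$.
\end{proof}

Proposition~\ref{p:prop} controls only high positive frequencies. We reach the others by varying the order $p$ of the expansion.

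\begin{lemma}\label{l:global}
For every $0<\beta\le1$ there are $c,C>0$, depending only on $m,\alpha,B,\beta$, such that the following holds for all $T>0$. If $F\in\cF(m,\alpha,B)$ and $|F|\le\E^{-\beta T}$ on $[T,2T]$, then $\sup_\bbR|F|\le C\E^{-cT}$.
\end{lemma}

\begin{proof}
We may assume that $T$ is large. Let $p_0\le p\le\kappa T$ and $\rho=2Bp$, where $p_0$ is a large constant and $\kappa$ a small one. Then $(2T)^\alpha\E^{-\beta T}\le(Bp/T)^p$, so \eqref{expansion} gives $|S_p|\le(\rho/T)^p$ on $[T,2T]$. By \eqref{tc} with $\ell=1$ and Cauchy's estimates,
\[
|S_p^{(l)}(x)|\le C(\rho/T)^{p/2}\le(\rho/x)^{p/4},\qquad T+4\le x\le2T-4,\quad l<m .
\]
For small $\kappa$, this interval lies to the right of $(32+m)\rho$ and contains $m\rho$ separated points. Proposition~\ref{p:prop} and \eqref{expansion} therefore give $|F(x)|\le2\E^{-cp}$ for $x\ge2(32+m)Bp$. For each $x$ we use the largest admissible $p$, or the bound $|F|\le B$ if there is none. This yields
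\begin{equation}\label{halfline}
|F(x)|\le C_1\E^{-c_1\min\{x,T\}},\qquad x\ge0,
\end{equation}
where we may take $C_1\ge B$.

It remains to treat $x<0$. The function $\E^{2\pi\I z}F(z)$ is bounded in the upper half-plane, so the logarithm of its modulus is dominated by the Poisson integral of its boundary values. Let $y=\kappa'T$, with $0<\kappa'<1$, and let $|\xi|\le8y$. Then
\[
\log\frac{|F(\xi+\I y)|}{C_1}\le2\pi y-\frac{c_1}{\pi}\int_y^T\frac{xy\D x}{(x-\xi)^2+y^2}
\le2\pi y-\frac{c_1y}{82\pi}\log\frac1{\kappa'} .
\]
Fix $\kappa'$ so that the right-hand side is at most $-120y$. On the disc of radius $8y$ about $\I y$ we have $|F|\le B\E^{18\pi y}$. So \eqref{tc} gives $|F|\le\E^{-y}$ on $[-y,y]$ when $T$ is large. Thus $F(-z)$ satisfies the hypothesis of the lemma on $[y/2,y]$, and \eqref{halfline} for this function completes the proof.
\end{proof}

\section{Stability and optimality}

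Condition \eqref{jets} involves derivatives, whereas the data are point values. We first show that, in most windows, $m$ values of $S_p$ control its derivatives with a constant independent of $p$. We use the classical weak-type estimate \cite[Sect.~5.6]{BE}: for every nonzero complex polynomial $P$,
\begin{equation}\label{weak}
\big|\{x\in\bbR:\ |P'(x)/P(x)|>1\}\big|\le C\deg P,
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{l:windows}
There are $h_0\in(0,1)$ and $C$, depending only on $m$, with the following property. Let $S=S_p$ be as in \eqref{expansion}. For all but at most $Cp$ points $\nu$ of any separated set, we have
\[
\max_{l<m}|S^{(l)}(\nu)|\le Cs^{1-m}\max_Y|S|
\]
whenever $s>0$ and $Y\subset[\nu-\frac12,\nu+\frac12]$ consists of $m$ points with mutual distances in $[s,h_0]$.
\end{lemma}

\begin{proof}
We may assume that $S\ne0$. After merging equal exponents, $S=u_1+\dots+u_{m'}$, where $m'\le m$ and the $u_j$ are nonzero terms with distinct exponents $\lambda_j$. They are linearly independent. With $D=m(p+m)$, their Wronskians have the form
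\[
W_j=W(u_1,\dots,u_j)=\E^{\I(\lambda_1+\dots+\lambda_j)z}z^{-D}P_j(z),
\]
where the $P_j$ are nonzero polynomials of degree at most $D$. Set $W_0=1$ and $P_0=z^D$, and put
\[
v_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}=\I\lambda_j+\frac{P_j'}{P_j}-\frac{P_{j-1}'}{P_{j-1}} .
\]
By induction on $j$, we have $(\partial-v_j)\cdots(\partial-v_1)g=W(u_1,\dots,u_j,g)/W_j$, since both sides are monic operators of order $j$ that annihilate $u_1,\dots,u_j$. Setting $v_j=0$ for $j>m'$, we obtain
\begin{equation}\label{ode}
(\partial-v_m)\cdots(\partial-v_1)S=0 .
\end{equation}

For each $P=P_j$, $0\le j\le m'$, with zeros $\zeta_l$, discard in turn the points $\nu$ for which
\begin{itemize}
\item[(a)] $|\nu-\zeta_l|<2$ for some $l$;
\item[(b)] $\sum_l|\nu-\zeta_l|^{-2}>1$;
\item[(c)] $|P'/P|>1$ throughout $(\nu-\frac12,\nu+\frac12)$.
\end{itemize}
Each step discards $O(D)$ points. For (a) this follows from separation, for (b) by summing over the points that survive (a), and for (c) from \eqref{weak}.

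Let $\nu$ be a remaining point. On the disc $|z-\nu|\le1$ we have $|(P'/P)'|\le4$, and hence $|P'/P|\le7$. So the $v_j$ are bounded on this disc. Expanding \eqref{ode} and using Cauchy's estimates gives
\begin{equation}\label{diffineq}
|S^{(m)}(x)|\le C_2\max_{l<m}|S^{(l)}(x)|,\qquad|x-\nu|\le\tfrac12,
\end{equation}
where $C_2\ge1$ depends only on $m$. Put $h_0=1/(4C_2)$.

Let $I$ be the convex hull of $Y$, let $M=\max_{l<m}\max_I|S^{(l)}|$, and let $Q$ be the polynomial of degree less than $m$ that interpolates $S$ on $Y$. By Lagrange's formula, $Q$ and its derivatives are at most $Cs^{1-m}\max_Y|S|$ on $I$. By Rolle's theorem, the real and imaginary parts of $(S-Q)^{(l)}$ each vanish somewhere in $I$ for every $l<m$. Therefore
\[
|(S-Q)^{(l)}|\le2h_0\max_I|S^{(m)}|\le M/2\quad\text{on }I .
\]
It follows that $M\le Cs^{1-m}\max_Y|S|$. Gr\"onwall's inequality and \eqref{diffineq} carry this bound from $I$ to $\nu$.
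\end{proof}

A jittered set has only one sample in each window. The next lemma supplies further points at which the function is small.

\begin{lemma}\label{l:compress}
Let $\Omega$ be jittered, and let $\cI\subseteq\{1,\dots,n\}$ have at least $n/4$ elements. Fix weights $\eta_i>0$, a number $0<s<1$, and a linear space $V$ of continuous functions on $\bigcup_{i\in\cI}J_i$ with $\dim V\le n/16$. With probability at least $1-3^ns^{n/16}$, there are at least $n/8$ indices $i\in\cI$ and sets $E_i\subseteq J_i$ of measure at least $sh$ such that
\[
\sup_{E_i}|Q|\le n\,\eta_i\max_{j\in\cI}\frac{|Q(\omega_j)|}{\eta_j}\qquad\text{for all }Q\in V .
\]
\end{lemma}

\begin{proof}
Let $L_j(Q)=Q(\omega_j)/\eta_j$. For $T\subseteq\cI$ define the closed sets
\[
E_i(T)=\Big\{x\in J_i:\ |Q(x)|\le n\eta_i\max_{j\in T}|L_j(Q)|\text{ for all }Q\in V\Big\},
\]
where an empty maximum is $0$. They depend only on the samples indexed by $T$. Let $T,U\subseteq\cI$ be fixed and disjoint, with $|U|\ge n/16$. Conditioning on the samples indexed by $T$, we see that the event
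\[
\omega_i\in E_i(T)\ \text{ and }\ |E_i(T)|<sh\qquad\text{for all }i\in U
\]
has probability at most $s^{n/16}$. There are at most $3^n$ pairs $(T,U)$. Suppose that none of these events occurs.

Among the $L_j$, choose a basis $\{L_j\}_{j\in T}$ of their span whose determinant has the largest modulus. By Cramer's rule, each $L_i$ is a combination of this basis with coefficients of modulus at most $1$. Hence $\omega_i\in E_i(T)$ for all $i\in\cI$. Consequently fewer than $n/16$ indices outside $T$ have $|E_i(T)|<sh$. Since $|T|\le n/16$, at least $n/8$ indices remain.
\end{proof}

Combining these results gives the uncertainty principle behind Theorem~\ref{t:main}.

\begin{theorem}\label{t:up}
There are $c,C>0$, depending only on $m,\alpha,B$, such that the following holds for $1\le n\le N$. Under {\rm(B)}, and with probability at least $1-\E^{-cn^2}$ under {\rm(J)}, every $F\in\cF(m,\alpha,B)$ with $\max_{\Omega_n}|F|\le\eps_n^{1/2}$ satisfies $\sup_\bbR|F|\le C\E^{-cn}$.
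\end{theorem}

\begin{proof}
We choose a small constant $\kappa$, and then $c\le\kappa/(4m)$. By increasing $C$, we may assume that $n$ is large. At most $n/4+1$ centres have modulus less than $n/8$. After a reflection if necessary, the set $\cI=\{i\le n:\nu_i\ge n/8\}$ therefore has at least $n/4$ elements. Put
\[
p=\lfloor\kappa n\rfloor,\qquad\rho=2Bp,\qquad S=S_p,\qquad\eta_i=(\rho/\nu_i)^p\quad(i\in\cI).
\]
For small $\kappa$ we have $(32+m)\rho\le n/8$, and so $\eta_i\le32^{-p}$.

Let $\omega$ be a sample in $J_i$, where $i\in\cI$, and write $U=2+\nu_i/n$. Then $|F(\omega)|\le U^{-n/2}$, $\omega\le nU$ and $\nu_i/\rho\le U/\kappa$. Since $U\ge2$, for small $\kappa$ and large $n$ we get
\[
\omega^\alpha|F(\omega)|/\eta_i\le(nU)^\alpha U^{-n/2}(U/\kappa)^{\kappa n}\le1 .
\]
The remainder in \eqref{expansion} is at most $\eta_i$, because $\omega\ge\nu_i/2$. Hence
\begin{equation}\label{Ssamples}
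|S(\omega)|\le2\eta_i .
\end{equation}

We claim that, for at least $n/8$ indices $i\in\cI$,
\begin{equation}\label{claim}
|S|\le4n\eta_i\ \text{ at $m$ points of $J_i$ with mutual distances in }[\E^{-p/m},h_0].
\end{equation}
Under (B), this follows directly from \eqref{Ssamples}.

Under (J), we first reduce to finitely many linear spaces. Let $K=|\nu_n|+1$, and choose $\lambda_j'\in K^{-2}\bbZ\cap[-2\pi,2\pi]$ with $|\lambda_j-\lambda_j'|\le K^{-2}$. In $S$, replace each factor $\E^{\I(\lambda_j-\lambda_j')x}$ by its Taylor polynomial of degree $p-1$. The resulting function $Q$ satisfies $|S-Q|\le mK^{-p}\le\eta_i$ on $J_i$ for $i\in\cI$. It belongs to
\[
V=\operatorname{span}\{x^l\E^{\I\lambda_j'x}:\ |l|<p,\ 1\le j\le m\},
\]
and $\dim V\le2mp\le n/16$ for small $\kappa$. There are at most $(14K^2)^m$ such spaces, and this family does not depend on $F$. Apply Lemma~\ref{l:compress} to each of them with $s=\E^{-\kappa n/(4m)}$. Since $K\le2\E^{cn^2}$, the total probability of failure is at most
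\[
(14K^2)^m\,3^n\,\E^{-\kappa n^2/(64m)}\le\E^{-cn^2}
\]
if $c$ is small.

Suppose that no failure occurs. By \eqref{Ssamples}, $|Q(\omega_j)|\le3\eta_j$ for all $j\in\cI$. So for at least $n/8$ indices we have $|S|\le(3n+1)\eta_i$ on a set $E_i\subseteq J_i$ with $|E_i|\ge sh\ge\E^{-\kappa n/(2m)}$. Some interval of length $h_0$ meets $E_i$ in measure at least $h_0|E_i|/2$. This intersection contains $m$ points at mutual distances at least $h_0|E_i|/(4m)\ge\E^{-p/m}$. This proves \eqref{claim}.

By \eqref{claim} and Lemma~\ref{l:windows}, there are at least $n/8-Cp$ indices $i\in\cI$ with
\[
\max_{l<m}|S^{(l)}(\nu_i)|\le Cn\E^p\eta_i\le\eta_i^{1/2}=(\rho/\nu_i)^{\rho/(4B)} .
\]
Here we used $\eta_i^{1/2}\le32^{-p/2}$ and $\sqrt{32}>\E$. For small $\kappa$, the number of these indices is at least $m\rho$. Proposition~\ref{p:prop} and \eqref{expansion} now give $|F(x)|\le\E^{-c'p}$ for all $x\ge T=(32+m)\rho$, with a constant $c'>0$. Since $T$ and $p$ are both comparable to $n$, Lemma~\ref{l:global} completes the proof.
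\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(ii) It suffices to prove the bound for $f_M$, and we may assume that $n$ is large. By the Bernstein--Walsh theorem \cite{Ran}, each piece of $f$ can be approximated to within $C\E^{-cM}$, on the $r/2$-neighbourhood of its interval, by a polynomial of degree $M$. The constants depend only on $r$: after enlarging the interval so that its endpoints lie in $(r/8)\bbZ$, only finitely many intervals occur. So for $M\ge C\log(1/\eps_n)$ there is $g\in\mathrm T_M$, with the same nodes as $f$, such that $|f-g|\le\eps_n$.

Since $\eps\le\eps_n$, comparison with $g$ in \eqref{ls} gives $|y_\omega-\hat f_M(\omega)|\le2\sqrt{mn}\,\eps_n$ on $\Omega_n$. Thus $F=\hat f-\hat f_M$ satisfies
\[
\max_{\Omega_n}|F|\le3\sqrt{mn}\,\eps_n\le\eps_n^{1/2}.
\]
The functions $f$ and $f_M$ have at most $2k+2=m$ distinct nodes between them, including $0$ and $1$. Lemma~\ref{l:watson}, with $r/2$ in place of $r$, shows that $F\in\cF(m,0,B)$. By Theorem~\ref{t:up}, $\sup_\bbR|F|\le\eta:=C\E^{-cn}$. Plancherel's theorem and \eqref{decay} give
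\[
\|f-f_M\|^2\le2\eta^2+\int_{|x|\ge1}\min\{\eta,B/|x|\}^2\D x\le2\eta^2+4B\eta .
\]

(i) Put $q=n+1$. Since $\Omega_n$ has at most $mn$ points, there is a nonzero polynomial $P(x)=(x(1-x))^qQ(x)$, with $\deg Q\le mn$, such that the transform of $f=P\mathbf 1_{[0,1]}$ vanishes on $\Omega_n$. Normalize it by $\max_{|z|\le2}|P(z)|=4^{-q}$. Then $\pm f\in\cA(k,r)$. Since $\deg P\le(m+2)q$, expansion in Legendre polynomials shows that $\|f\|\ge\E^{-Cq}$.

Cauchy's estimate gives $|P^{(q)}|\le q!\,4^{-q}$ on $[0,1]$. Integration by parts $q$ times produces no boundary terms. Together with the trivial bound $|\hat f|\le4^{-q}$, this gives
\[
|\hat f(\omega)|\le\big(4\max\{1,|\omega|/q\}\big)^{-q}.
\]
If $n<N$, every remaining sample has $|\omega|\ge|\nu_q|-\frac12$, and hence $|\hat f(\omega)|\le\eps_q<\eps$. Thus $f$ and $-f$ are both consistent with the data $y=0$. Any method has error at least $\|f\|$ on one of them.
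\end{proof}

\section{Radial sampling in higher dimensions}\label{s:radial}

Let $d\ge2$, $k\ge1$ and $0<r\le1/16$, and let $\bbB$ be the closed unit ball of $\bbR^d$.

\begin{definition}
The class $\cA_d(k,r)$ consists of the functions $\sum_{j=1}^kg_j\mathbf 1_{D_j}$, where $D_j=\{x\in\bbB:\phi_j(x)\le0\}$. Here $g_j$ and $\phi_j$ are holomorphic and bounded by $1$ in the $r$-neighbourhood of $\bbB$ in $\bbC^d$. On $\bbB$, each $\phi_j$ is real, has Hessian at least $r$ times the identity, and has minimum at most $-r$. On $\partial\bbB$, we require $\phi_j\ge r$.
\end{definition}

The bodies $D_j$ are unknown, and may overlap or touch. After scaling, the class contains the usual phantoms made of ellipses, with analytic densities allowed.

Fix an aperture $0<\gamma\le1$. For $q\ge1$, let $\Theta_q$ be the set of unit vectors in the directions
\[
(1,\gamma j_2/q,\dots,\gamma j_d/q),\qquad j_2,\dots,j_d\in\{0,\dots,q\}.
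\]
Define $\cE_d(\Omega,q,\eps)$ as in \eqref{minimax}, for the class $\cA_d(k,r)$ and the samples $\{\omega\theta:\omega\in\Omega,\ \theta\in\Theta_q\}$.

\begin{lemma}\label{l:radon}
If $f$ is a difference of two members of $\cA_d(k,r)$ and $\theta$ is any unit vector, then $t\mapsto\hat f(t\theta)$ belongs to $\cF(4k,\frac{d-1}2,B)$, where $B$ depends only on $d,k,r$.
\end{lemma}

\begin{proof}
Consider one summand $g\mathbf 1_D$, with defining function $\phi$. Use orthogonal coordinates $(s,y)$ with $s=x\cdot\theta$, and let $[a,b]$ be the range of $s$ on $D$. The set $D$ contains a ball of radius $c$, so $b-a\ge c$. Call a function \emph{regular} on a set if it is holomorphic and bounded by $C$ in the $c$-neighbourhood of that set, where $c,C$ depend only on $d,r$. By the Fourier slice theorem and Lemma~\ref{l:watson}, it suffices to show that $\int(g\mathbf 1_D)(s,y)\D y$ is $((s-a)(b-s))^{(d-1)/2}$ times a function regular on $[a,b]$.

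For $s\in[a,b]$, let $y^*(s)$ minimize $\phi(s,\cdot)$, and put $\psi(s)=-\phi(s,y^*(s))$. The minimizer is interior to $\bbB$. By the Hessian bound and the holomorphic implicit function theorem, $y^*$ and $\psi$ are regular on $[a,b]$. Moreover $\psi(a)=\psi(b)=0$ and $\psi''\le-r$. Hence $\psi(s)=(s-a)(b-s)\psi_1(s)$, where $\psi_1$ is regular and $\psi_1\ge r/2$ on $[a,b]$.

For a unit vector $v\in\bbR^{d-1}$ and $(s,y^*(s)+tv)\in D$, Taylor's formula gives
\[
\phi(s,y^*(s)+tv)+\psi(s)=t^2Q_v(s,t),
\]
where $Q_v$ is regular and at least $r/2$. The function $u=t\sqrt{Q_v}$ satisfies $\partial_tu\ge r/(2\sqrt{Q_v})\ge c$. It therefore has an inverse $t=T_v(s,u)$ that is regular on
\[
\Delta=\{(s,u):\ a\le s\le b,\ u^2\le\psi(s)\};
\]
the local inverses patch together because $\Delta$ is convex. We have $T_v(s,0)=0$ and $T_{-v}(s,-u)=-T_v(s,u)$. Define
\[
H(s,u)=\int_{|v|=1}\int_0^{T_v(s,u)}g(s,y^*(s)+tv)\,t^{d-2}\D t\D v ,
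\]
where the outer integral is a sum if $d=2$. Then $H$ is regular on $\Delta$, vanishes to order at least $d-1$ at $u=0$, and satisfies $H(s,-u)=(-1)^{d-1}H(s,u)$. So $H=u^{d-1}H_1$, where $H_1$ is regular and even in $u$. By evenness, $H_1(s,\sqrt{\psi(s)})$ is regular on $[a,b]$. The slice integral equals $H(s,\sqrt{\psi(s)})=\psi(s)^{(d-1)/2}H_1(s,\sqrt{\psi(s)})$, which has the required form.
\end{proof}

\begin{theorem}\label{t:radial}
Let $m=4k$, $n=n(\eps)$ and $n^*=\min\{n,q\}$. There are $c,C>0$, depending only on $d,k,r,\gamma$, such that
\[
\E^{-C(n^*+1)}\le\cE_d(\Omega,q,\eps)\le C\E^{-cn^*}.
\]
The lower bound holds for every jittered or $m$-bunched $\Omega$. The upper bound holds for $n\ge1$ under {\rm(B)}, and with probability at least $1-\E^{-cn^2}$ under {\rm(J)}.
\end{theorem}

\begin{proof}
For the upper bound, we may assume that $n^*$ is large. Reconstruct by choosing any member of the class that is consistent with the data, and let $f$ be the error. Then $|\hat f|\le2\eps\le\eps_n^{1/2}$ at all samples. By Lemma~\ref{l:radon} and Theorem~\ref{t:up}, $|\hat f(t\theta)|\le\eta:=C\E^{-cn}$ for all $t\in\bbR$ and $\theta\in\Theta_q$.

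Write $\hat f=\sum_lP_l/l!$, where $P_l(\xi)=\int f(x)(-2\pi\I\xi\cdot x)^l\D x$ is homogeneous of degree $l$. Bernstein's inequality gives $|P_l(\theta)|\le(2\pi)^l\eta$ on $\Theta_q$. For $1\le l\le q$, the grid $(\gamma/q)\{0,\dots,q\}$ contains $l+1$ equally spaced points with spacing at least $\gamma/(2l)$. Their Lebesgue function is at most $(8\E/\gamma)^l$ on the complex unit disc. Interpolating in each variable shows that $P_l(1,\cdot)$ is at most $C^l\eta$ on the unit polydisc, and hence so are its coefficients. Thus $|P_l(\xi)|\le(C|\xi|)^l\eta$ for $l\le q$. Using the trivial bound for $l>q$, we obtain
\[
|\hat f(\xi)|\le\eta\,\E^{C|\xi|}+C\sum_{l>q}\frac{(2\pi|\xi|)^l}{l!}\le\E^{-c'n^*},\qquad|\xi|\le c'n^*,
\]
for a small constant $c'>0$. Lemmas~\ref{l:radon} and~\ref{l:global}, now applied in every direction, give $|\hat f|\le C\E^{-cn^*}$ on $\bbR^d$. By \eqref{decay}, $|\hat f(\xi)|^2\le B^2|\xi|^{-d-1}$ for $|\xi|\ge1$. The upper bound follows from Plancherel's theorem.

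For the lower bound, the ball $D=\{|x|\le\frac12\}$ is admissible, with $\phi=(x\cdot x-\frac14)/4$. If $n\le q$, take
\[
f=(\tfrac14-|x|^2)^{n+1}Q(|x|^2)\mathbf 1_D,\qquad\deg Q\le mn .
\]
Its transform is radial, so a nonzero $Q$ can be chosen for which $\hat f(\omega\theta)=0$ for all $\omega\in\Omega_n$ and all $\theta$. The proof of Theorem~\ref{t:main}(i) then applies, with integration by parts in the direction $\theta$. If $q<n$, take
\[
f=\prod_{j=0}^q\Big(\partial_2-\frac{\gamma j}{q}\partial_1\Big)\big[(\tfrac14-|x|^2)^{q+1}\mathbf 1_D\big].
\]
This is $\mathbf 1_D$ times a nonzero polynomial of degree at most $2q+2$, and its transform vanishes on all the sampled lines. After we normalize the polynomial to have maximum $1$ on the complex ball $|z|\le2$, the functions $\pm f$ are admissible and $\|f\|\ge\E^{-Cq}$.
\end{proof}

\section{Examples}

We evaluate \eqref{neps} for several patterns. For simplicity we take bunched samples with $h=h_0$. Condition (B) can then fail only for bounded $n$, where the upper bound is trivial. The same rates hold for jittered samples, with the stated probability, whenever (J) is satisfied. Write $L=\log(1/\eps)$, and assume that $L\ge2$.

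\medskip\noindent
\textbf{Exact data.} If $\eps=0$, then $n=N$, and
\[
\E^{-C(N+1)}\le\cE(\Omega,0)\le C\E^{-cN}
\]
wherever the centres lie. Up to the constant in the exponent, all separated patterns of centres are equally good. In the setting of Theorem~\ref{t:radial} with $q=N$, the exponent is of the order of the $d$th root of the total number of samples.

\medskip\noindent
\textbf{Uniform undersampling.} Let $\nu_i=\delta i$ with $\delta\ge1$. Then $\eps_n=(2+\delta)^{-n}$, and
\[
c\max\big\{\E^{-CN},\ \eps^{C/\log(2+\delta)}\big\}\le\cE(\Omega,\eps)\le C\max\big\{\E^{-cN},\ \eps^{c/\log(2+\delta)}\big\},
\]
with constants independent of $\delta$. So recovery is H\"older stable for every $\delta$, and the best H\"older exponent is of order $1/\log(2+\delta)$.

This example also shows why the main hypotheses are needed. Without jitter or bunching, the samples lie in $\delta\bbZ$. For $\delta>1$ and small $a>0$, they all vanish for $\mathbf 1_{(0,a)}-\mathbf 1_{(1/\delta,1/\delta+a)}\in\cA(3,r)$. Nor can analyticity be replaced by infinite smoothness. If $\delta>m$, the product $\prod_\omega(1-z^2/\omega^2)$ over the infinite pattern has exponential type less than $\pi$ and polynomial growth on $\bbR$; see \cite{Lev}. Multiplying it by the transform of a narrow bump centred at $1/2$ gives the transform of a nonzero $\mathrm C^\infty$ function, supported in $[0,1]$, all of whose samples vanish.

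\medskip\noindent
\textbf{Patterns of zero density.} If $\nu_i=i^a$ for a fixed $a>1$, then $n+1$ is of order $\min\{N,L/\log L\}$. If $\nu_i=2^i$, it is of order $\min\{N,\sqrt L\}$. For large $N$, the optimal errors are therefore
\[
\exp\big(-\Theta(L/\log L)\big)\qquad\text{and}\qquad\exp\big(-\Theta(\sqrt L)\big)
\]
as $\eps\to0$. H\"older stability is lost in both cases, although only narrowly in the first. For fixed $h$, both patterns satisfy (J) once $n$ is large. In particular, one jittered sample per octave suffices for exponential convergence from exact data.

\medskip\noindent
\textbf{Band-pass data.} Let $\nu_i=K+i$ with $K\ge0$, so that no frequency below $K$ is observed. Then $\eps_n=(3+K/n)^{-n}$, and $n+1$ is of order
\[
1+\min\Big\{N,\ \frac{L}{\log(3+K/L)}\Big\}.
\]
Once $L$ is comparable to $K$, the missing low frequencies change the attainable number of correct digits by at most a constant factor.

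\end{document}
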